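# Mixed-Moments of Gaussian Elliptic Matrices at Finite Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbf X$ be the $N\times N$ Gaussian elliptic matrix of parameter $\rho\in[-1,1]$ built from two independent GOE matrices. Dessertaine expressed the large-$N$ limit of $N^{-1}\mathbb E\,\mathrm{Tr}\,\mathbf X^n(\mathbf X^\dagger)^m$ through products of ballot numbers. We compute this mixed-moment exactly, for all $N,n,m,\rho$. Each ballot number is replaced by an explicit polynomial in $N$, indexed by a partition made of two rows and one column. We then let $n,m,\rho$ depend on $N$ and, whenever the limiting formula is non-zero, give a necessary and sufficient condition for it to remain accurate. For $n+m=o(N^{2/3})$, its failure is described by one explicit function of one variable. The exact formula also gives two-time trace covariances of the stationary GOE process, and counts the gluings of two polygons into surfaces, orientable or not.

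## I. Introduction

### A. General setting

Traces of products of large random matrices are usually evaluated by keeping planar diagrams only. This is justified when the length of the product is fixed and the dimension $N$ goes to infinity. In dynamical problems, however, the length is a time. For instance, the two-time correlation of a linear evolution $\mathbf v(t+1)=\mathbf X\mathbf v(t)$ is governed by the trace of $\mathbf X^t(\mathbf X^\dagger)^s$, and one wants to understand it at large $t,s$ [2]. It then matters how long the planar answer can be trusted, and what replaces it.

For a single Gaussian matrix, such questions can be studied through the exact formulas of Harer and Zagier [3] for the GUE and of Goulden and Jackson [4] for the GOE. The planar approximation then holds for powers that are $o(N^{2/3})$ [5]. We obtain an exact formula, and the corresponding threshold, for a non-normal matrix together with its adjoint.

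### B. Gaussian elliptic matrices

Throughout, $\mathbf G$ is a centered real symmetric Gaussian matrix with $\mathbb E[\mathbf G_{ij}\mathbf G_{kl}]=\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}$. Let $\mathbf W_1,\mathbf W_2$ be independent $N\times N$ copies of $\mathbf G/\sqrt N$. We study the ensemble of [1] and its mixed-moments
$$\mathbf X=\sqrt{\tfrac{1+\rho}2}\,\mathbf W_1+\mathrm i\sqrt{\tfrac{1-\rho}2}\,\mathbf W_2,\qquad \mathcal O_n^m(\rho;N)=\frac1N\,\mathbb E\,\mathrm{Tr}\big(\mathbf X^n(\mathbf X^\dagger)^m\big).$$
Call an integer $\ell\ge1$ *admissible* if
$$j=\frac{n+1-\ell}2\quad\text{and}\quad j'=\frac{m+1-\ell}2$$
are non-negative integers. All sums over $\ell$ involving $j,j'$ run over admissible values. The main result of Dessertaine [1] can be written
$$\mathcal O_n^m(\rho):=\lim_{N\to\infty}\mathcal O_n^m(\rho;N)=\sum_\ell\rho^{j+j'}B_j(\ell)B_{j'}(\ell),\qquad B_j(\ell)=\frac{\ell\,(\ell+2j-1)!}{j!\,(\ell+j)!},\tag{1}$$
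where the $B_j(\ell)$ are ballot numbers.

At finite $N$, the closest earlier results are the following.

- For $\rho=\pm1$, one deals with GOE moments [4].
- For $\rho=0$, one obtains the generating polynomial of the signed Hultman numbers. Grusea and Labarre [6] computed it from the zonal polynomial formulas of Hanlon, Stanley and Stembridge [7].
- If GOE is replaced by GUE, Bertola and Eynard [8] give a determinantal generating function for such mixed traces. Goulden and Slofstra [9] solve the associated enumeration of orientable two-vertex maps.

The method of [8] relies on the Harish-Chandra–Itzykson–Zuber formula, which has no comparable closed form for real symmetric matrices. Recent related works treat eigenvalue moments of elliptic ensembles [10], large powers of Ginibre matrices [11], and eigenvector overlaps of the present ensemble at $\rho=0$ [12, 13]. We know of no earlier formula for $\mathcal O_n^m(\rho;N)$ at general $\rho$, other than the sum over all Wick pairings.

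### C. Outline of the paper and main results

Let $\mathcal H_\ell$ be the set of partitions $\kappa=(a,b,1^c)$ of $\ell$ with $a\ge b\ge1$ and $c\ge0$, together with the one-row partition, for which $(a,b,c)=(\ell,0,0)$. Set
$$[N]_\kappa=\prod_{r=0}^{a-1}(N+2r)\prod_{r=0}^{b-1}(N-1+2r)\prod_{r=2}^{c+1}(N-r).$$
With $(-1)!!=0!!=1$, define $w_{(\ell)}=(2\ell-2)!!/(2\ell-1)!!$ and, for $b\ge1$,
$$w_\kappa=\frac{2\ell\,(c+1)(2a-2b+1)}{(2a+c)(2a+c+1)(2b+c-1)(2b+c)}\,\frac{(2a-2)!!\,(2b-3)!!}{(2a-1)!!\,(2b-2)!!}.\tag{2}$$
These weights form a probability distribution on $\mathcal H_\ell$. Writing $x^{\underline k}=x(x-1)\cdots(x-k+1)$, put
$$\delta_k=\frac{(a-b)^{\underline{2k}}}{2^k\,k!},\qquad \Pi_s=\prod_{r=0}^{s-1}(N+2a+2r).$$
Let $g_{p,0}=\ell$ and, for $q\ge1$,
$$g_{p,q}=\sum_{k=0}^{q-1}\binom{q-1}k\Pi_{q-1-k}\Big[p\ell\,\delta_k+(\ell+2q)\big((2a+c-2k)\delta_k+\delta_{k+1}\big)\Big].\tag{3}$$
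The finite-size ballot numbers are the polynomials in $N$
$$\Theta_j(\kappa)=\sum_{\substack{p,q,h\ge0\\p+q+h=j}}\frac{(\ell+2j-1)!}{2^h\,h!\,(\ell+2q+p)!}\binom{N-c-2}{p}\,g_{p,q}.\tag{4}$$
Sections II and III prove our first result.

**Result 1.** *For all $N\ge1$, $n,m\ge0$ and $\rho\in[-1,1]$,*
$$\boxed{\ \mathcal O_n^m(\rho;N)=\frac1{N^{1+(n+m)/2}}\sum_\ell\rho^{j+j'}\sum_{\kappa\in\mathcal H_\ell}w_\kappa\,[N]_\kappa\,\Theta_j(\kappa)\,\Theta_{j'}(\kappa).\ }\tag{5}$$

The number of terms is polynomial in $n,m$ and independent of $N$. For $N\ge2$ and $\rho\ge0$, every term is non-negative. Formula (1) is the leading order of (5).

In Section IV we let $n,m,\rho$ depend on $N$. Let $\omega$ be the unique solution in $[0,\min(n,m)]$ of
$$(n-\omega)(m-\omega)=\rho^2(n+\omega)(m+\omega),\qquad\text{and set}\qquad z_N=\frac{(n+m)\,\omega}{2N}.$$

**Result 2.** *Let $N\to\infty$, with arbitrary sequences $n,m\ge0$ and $\rho\in[-1,1]$ such that $\mathcal O_n^m(\rho)\ne0$.*

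*(i) The ratio $\mathcal O_n^m(\rho;N)/\mathcal O_n^m(\rho)$ tends to $1$ if and only if $n+m=o(N^{2/3})$ and $z_N\to0$.*

*(ii) If $n+m=o(N^{2/3})$ and $z_N\to z\in[0,\infty]$, this ratio tends to*
$$\mathcal F(z)=\int_{-1/2}^{1/2}\frac{1+2E}{2(1+E)}\,e^{zE}\,dE+\int_{1/2}^1\frac{e^{zE}\,dE}{(1+E)\sqrt{2(1-E)}},\qquad \mathcal F(\infty)=\infty.\tag{6}$$

For $n=m$ one has $z_N=\frac{1-|\rho|}{1+|\rho|}\frac{n^2}N$. The range of validity of (1) thus moves from $n\ll N^{1/2}$ at fixed $|\rho|<1$ to $n\ll N^{2/3}$ as $|\rho|\to1$. Section V gives the applications to the GOE process and to polygon gluings.

## II. General formula for the mixed-moments at finite size

### A. Zonal polynomials

Equip symmetric matrices with the product $\langle\mathbf A,\mathbf B\rangle=\frac12\mathrm{Tr}\,\mathbf{AB}$, for which $\mathbf G$ is a standard Gaussian vector. Write $\mathsf p_k(\mathbf A)=\mathrm{Tr}\,\mathbf A^k$, and let $\Delta_r$ be the leading principal minor of order $r$. For $\lambda\in\mathbb C^N$, with $\lambda_{N+1}=0$, and $\mathbf A$ positive definite, set
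$$\Delta_\lambda=\prod_{r=1}^N\Delta_r^{\lambda_r-\lambda_{r+1}},\qquad \Omega_\lambda(\mathbf A)=\int_{O(N)}\Delta_\lambda(O^\top\mathbf AO)\,dO.$$
These are polynomials when $\lambda$ is a partition.

The *content* of the box in row $r$ and column $s$ of a partition $\kappa$ is $2s-r-1$. We use four quantities:

- $[N]_\kappa$ is the product of $N+\text{content}$ over all boxes;
- $\mathrm{ct}(\kappa)$ is the sum of the contents;
- $\theta_\kappa$ is the product of the contents of all boxes except $(1,1)$;
- $H_\kappa$ is the product of the hook lengths of $(2\kappa_1,2\kappa_2,\dots)$.

The zonal symmetric functions $Z_\kappa$ have the following classical properties. See [14, Ch. VII], [15, Chs. XI and XIV] and [16].

**(Z1)** On $N\times N$ symmetric matrices, $Z_\kappa=[N]_\kappa\Omega_\kappa$ if $\kappa$ has at most $N$ rows, and $Z_\kappa=0$ otherwise. The non-zero ones form a basis of the orthogonally invariant polynomials.

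**(Z2)** One has $\exp\sum_{k\ge1}\mathsf p_k\mathsf p_k'/(2k)=\sum_\kappa Z_\kappa(\mathsf p)Z_\kappa(\mathsf p')/H_\kappa$. If $|\kappa|=\ell$, the coefficients of $\mathsf p_1^\ell$ and $\mathsf p_\ell$ in $Z_\kappa$ are $1$ and $\theta_\kappa$.

**(Z3)** $\int Z_\kappa(\mathbf AO^\top\mathbf BO)\,dO=Z_\kappa(\mathbf A)\,\Omega_\kappa(\mathbf B)$.

**(Z4)** $\Omega_\lambda(\mathbf A)$ is symmetric in the variables $2\lambda_r-r$.

**(Z5)** With $\partial_k=\partial/\partial\mathsf p_k$, the function $Z_\kappa$ is an eigenvector, with eigenvalue $\mathrm{ct}(\kappa)$, of
$$\sum_{k,l}\Big(kl\,\mathsf p_{k+l}\partial_k\partial_l+\tfrac{k+l}2\,\mathsf p_k\mathsf p_l\partial_{k+l}\Big)+\sum_k\tbinom k2\mathsf p_k\partial_k.$$

The product $\theta_\kappa$ vanishes exactly when $\kappa$ contains the box $(3,2)$. Extracting the coefficient of $\mathsf p'_\ell$ in (Z2) therefore gives
$$\frac{\mathsf p_\ell}\ell=\sum_{\kappa\in\mathcal H_\ell}\frac{2\theta_\kappa}{H_\kappa}Z_\kappa.\tag{7}$$
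This expansion also underlies [6, 7] and the computation of dynamical correlations in the Calogero–Sutherland model [17]. Appendix A checks that $w_\kappa=2\ell\theta_\kappa^2/H_\kappa$. Taking the coefficient of $\mathsf p_\ell$ in (7), before and after applying the operator of (Z5), yields
$$\sum_{\kappa\in\mathcal H_\ell}w_\kappa=1,\qquad\sum_{\kappa\in\mathcal H_\ell}w_\kappa\,\mathrm{ct}(\kappa)=\binom\ell2.\tag{8}$$

Next, (Z2) gives $e^{\mathsf p_1/2}=\sum_\kappa Z_\kappa/H_\kappa$. By (Z3),
$$\int e^{\langle\mathbf A,O^\top\mathbf BO\rangle}dO=\sum_\kappa\frac{Z_\kappa(\mathbf A)\,\Omega_\kappa(\mathbf B)}{H_\kappa}.\tag{9}$$
The left side is the reproducing kernel of the invariant polynomials for the Fischer product $(F,F')=F(\nabla)F'(0)$. Hence the $Z_\kappa$ are orthogonal for this product, and $(Z_\kappa,Z_\kappa)=H_\kappa[N]_\kappa$.

### B. A diagonal form of Wick's formula

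Let $\mathbf U,\mathbf V$ be centered, jointly Gaussian, complex symmetric matrices. Assume that their coordinates in an orthonormal basis satisfy
$$\mathbb E[\mathbf U_r\mathbf U_s]=\mathbb E[\mathbf V_r\mathbf V_s]=\rho\,\delta_{rs},\qquad\mathbb E[\mathbf U_r\mathbf V_s]=\sigma\,\delta_{rs}.$$
The pair $(\sqrt N\mathbf X,\sqrt N\mathbf X^\dagger)$ is the case $\sigma=1$. For a polynomial $F$, let $F^{[\ell]}$ be the part of degree $\ell$ of $\mathbf A\mapsto\mathbb EF(\mathbf A+\epsilon\mathbf G)$, evaluated at $\epsilon^2=\rho$. Then
$$\mathbb E[F(\mathbf U)F'(\mathbf V)]=\sum_{\ell\ge0}\sigma^\ell\,(F^{[\ell]},F'^{[\ell]}).\tag{10}$$
Indeed, for the generating functions $F=e^{\langle\mathbf A,\cdot\rangle}$ and $F'=e^{\langle\mathbf B,\cdot\rangle}$, both sides equal $\exp\big(\frac\rho2\langle\mathbf A,\mathbf A\rangle+\frac\rho2\langle\mathbf B,\mathbf B\rangle+\sigma\langle\mathbf A,\mathbf B\rangle\big)$.

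Take $F_n=\mathsf p_{n+1}/(n+1)$, whose gradient at $\mathbf A$ is $2\mathbf A^n$. For homogeneous $F,F'$ of degree $\ell$, Euler's relation gives $\sum_r(\nabla_rF,\nabla_rF')=\ell\,(F,F')$. Applying (10) to the partial derivatives of $F_n$ and $F_m$, we get
$$2\,\mathbb E\,\mathrm{Tr}(\mathbf U^n\mathbf V^m)=\sum_{\ell\ge1}\ell\,\sigma^{\ell-1}(F_n^{[\ell]},F_m^{[\ell]}).\tag{11}$$

From now on, functions of $\epsilon$ are formal power series, and expectations are taken coefficient by coefficient. With $\mathbf R=(1-\epsilon\mathbf G)^{-1}$,
$$\sum_{n\ge0}F_n(\mathbf A+\epsilon\mathbf G)=-\log\det(1-\epsilon\mathbf G-\mathbf A)=-\log\det(1-\epsilon\mathbf G)+\sum_{\ell\ge1}\frac{\mathsf p_\ell(\mathbf{AR})}\ell.$$
Insert (7) and average, using (Z3) and the orthogonal invariance of $\mathbf G$. For admissible $\ell$ this gives
$$F_n^{[\ell]}=\rho^j\sum_\kappa\frac{2\theta_\kappa}{H_\kappa}\,\widetilde\Theta_j(\kappa)\,Z_\kappa,\qquad\widetilde\Theta_j(\kappa):=[\epsilon^{2j}]\,\mathbb E\,\Omega_\kappa(\mathbf R),$$
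where $\kappa\in\mathcal H_\ell$ has at most $N$ rows. Values of $\ell$ that are not admissible do not contribute to (11). By orthogonality,
$$(F_n^{[\ell]},F_m^{[\ell]})=\frac2\ell\,\rho^{j+j'}\sum_\kappa w_\kappa[N]_\kappa\,\widetilde\Theta_j(\kappa)\,\widetilde\Theta_{j'}(\kappa).\tag{12}$$
Since $[N]_\kappa=0$ when $\kappa$ has more than $N$ rows, Result 1 follows from (11) and (12) once we show that $\widetilde\Theta_j=\Theta_j$.

## III. Explicit formula for $\mathcal O_n^m(\rho;N)$

We will reduce the $N\times N$ average $\mathbb E\,\Omega_\kappa(\mathbf R)$ to an average over four Gaussian variables. Let $\mathbf S=1+\epsilon\mathbf G$ with $\mathbf G$ of size $2\times2$, and let $\zeta=1+\mathrm i\epsilon\xi$ with $\xi$ an independent standard Gaussian. Define
$$\Phi(M,d,\alpha)=\mathbb E\Big[\big(\zeta^M\det\mathbf S-\epsilon^2M\zeta^{M-1}\mathrm{Tr}\,\mathbf S+\epsilon^4M^{\underline2}\zeta^{M-2}\big)\,\mathbf S_{11}^{\,d}\,(\det\mathbf S)^{-\alpha/2}\Big].$$
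Each coefficient of this series is a polynomial in $(M,d,\alpha)$.

### A. Zonal polynomials with two rows and one column

Denote by $Z_\lambda|_\epsilon$ the specialization $\mathsf p_1=1$, $\mathsf p_2=\epsilon^2$, $\mathsf p_k=0$ for $k\ge3$. We first show that, for integers $M,d\ge0$ and $e\ge1$,
$$Z_\lambda|_\epsilon=\Phi(M,d,2-2e)\qquad\text{when }\lambda=(d+e,e,1^M).\tag{13}$$

Let $\mathbf A=\mathrm{diag}(t_1,\dots,t_L)$ with $L\ge M+2$, and let $V$ be an $L\times L$ matrix of independent standard Gaussians. In the QR decomposition $V=OT$, the matrix $O$ is Haar distributed and independent of $T$, and the $T_{rr}^2$ are independent $\chi^2_{L-r+1}$ variables. Moreover $\Delta_\lambda(V^\top\mathbf AV)=\Delta_\lambda(O^\top\mathbf AO)\prod_rT_{rr}^{2\lambda_r}$. By (Z1),
$$\mathbb E\,\Delta_\lambda(V^\top\mathbf AV)=[L]_\lambda\,\Omega_\lambda(\mathbf A)=Z_\lambda(\mathbf A).$$

Let $v_r\in\mathbb R^2$ consist of the first two entries of row $r$ of $V$, and let $\Sigma=\sum_rt_rv_rv_r^\top$. By the Cauchy–Binet formula,
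$$\Delta_\lambda(V^\top\mathbf AV)=f_0(\Sigma)\sum_{|I|=M+2}\det(V_I)^2\prod_{r\in I}t_r,\qquad f_0(\Sigma)=\Sigma_{11}^d(\det\Sigma)^{e-1},$$
where $V_I$ is formed by the rows in $I$ and the first $M+2$ columns.

Expand $\det V_I$ along its first two columns. The complementary $M\times M$ minors are orthogonal in $L^2$, with second moment $M!$. Averaging over the columns beyond the second thus replaces $\det(V_I)^2$ by $M!\sum_{r<s\in I}\det(v_r,v_s)^2$. Hence $Z_\lambda=M!\,[x^M]\,\Lambda(f_0)$, where
$$\Lambda(f)=\sum_{r<s}t_rt_s\prod_{l\ne r,s}(1+xt_l)\ \mathbb E\big[\det(v_r,v_s)^2f(\Sigma)\big].$$

We evaluate $\Lambda$ on the generating function $e^{\langle\mathbf Y,\cdot\rangle}$, where $\mathbf Y$ is a small $2\times2$ symmetric matrix with eigenvalues $y_1,y_2$. This factor changes the covariance of $v_r$ into $(1-t_r\mathbf Y)^{-1}$, so
$$\Lambda(e^{\langle\mathbf Y,\cdot\rangle})=\prod_l\frac{1+xt_l}{\sqrt{\det(1-t_l\mathbf Y)}}\ \sum_{r\ne s}\psi_1(t_r)\psi_2(t_s),\qquad\psi_k(t)=\frac t{(1+xt)(1-y_kt)}.$$
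The last sum equals $(\sum\psi_1)(\sum\psi_2)-\sum\psi_1\psi_2$. All Taylor coefficients in $x,\mathbf Y$ are therefore polynomials in the power sums of the $t_l$, independent of $L$, and we may specialize them. The result is
$$e^{x-\epsilon^2x^2/2}\ e^{\frac12\mathrm{Tr}\mathbf Y+\frac{\epsilon^2}4\mathrm{Tr}\mathbf Y^2}\Big[\det\big(1+\epsilon^2(\mathbf Y-x)\big)-\epsilon^2\Big]=\mathbb E\Big[e^{x\zeta}\det(\mathbf S-\epsilon^2x)\,e^{\langle\mathbf Y,\mathbf S\rangle}\Big].$$
The equality holds because the weight $e^{\langle\mathbf Y,\mathbf S\rangle}$ shifts $\mathbf G$ by $\epsilon\mathbf Y$, and $\mathbb E\det\mathbf G=-1$ in size two.

Thus $\Lambda(f)$ specializes to $\mathbb E[e^{x\zeta}\det(\mathbf S-\epsilon^2x)f(\mathbf S)]$ for every polynomial $f$. Taking $f=f_0$ and extracting $M!\,[x^M]$ proves (13).

### B. From size $N$ to size two

We now continue (13) to negative exponents. The tool is shifted symmetry in the sense of Okounkov and Olshanski [18]; its restriction to partitions of this kind is studied in [19]. For $\lambda\in\mathbb C^L$ and $\mathbf G$ of size $L$, put
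$$T_j(\lambda)=[\epsilon^{2j}]\,\mathbb E\,\Delta_\lambda(1+\epsilon\mathbf G)=[\epsilon^{2j}]\,\mathbb E\,\Omega_\lambda(1+\epsilon\mathbf G).$$
The first expression shows that $T_j$ is a polynomial of degree at most $2j$, unchanged when a zero is appended to $\lambda$. The second shows, by (Z4), that it is symmetric in the $2\lambda_r-r$. For $L\ge2j$ it is therefore a unique polynomial in
$$P_k(\lambda)=\sum_r\big[(2\lambda_r-r)^k-(-r)^k\big],\qquad1\le k\le2j.$$
Appending zeros shows that the same polynomial works for every $L$.

When $\lambda$ is a partition, $\sum_jT_j(\lambda)\epsilon^{2j}=Z_\lambda|_\epsilon$. To see this, take $\mathbf B=1+\epsilon\mathbf G$ in (9) and average. The left side becomes $\exp(\mathsf p_1(\mathbf A)/2+\epsilon^2\mathsf p_2(\mathbf A)/4)$, which we compare with (Z2).

For $\lambda=(d+e,e,1^M)$ and $\alpha=2-2e$, the sum defining $P_k$ telescopes to
$$(2d+1-\alpha)^k+(-\alpha)^k-(-M-1)^k-(-M-2)^k.\tag{14}$$
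Substituting (14) for $P_k$ in $T_j$ gives a polynomial in $(M,d,\alpha)$. By (13), it agrees with $[\epsilon^{2j}]\Phi$ on a product of three infinite sets, hence everywhere.

Finally, let $\kappa\in\mathcal H_\ell$ have at most $N$ rows, and let $\kappa^*=(-\kappa_N,\dots,-\kappa_1)$. Jacobi's formula for the minors of an inverse, followed by a reversal of the basis, gives $\Omega_\kappa(\mathbf B^{-1})=\Omega_{\kappa^*}(\mathbf B)$. Thus $\widetilde\Theta_j(\kappa)=T_j(\kappa^*)$. Telescoping again,
$$P_k(\kappa^*)=(1-N-2b)^k+(-N-2a)^k-(c+1-N)^k-(c-N)^k,$$
also when $b=c=0$. This has the form (14), so
$$\mathbb E\,\Omega_\kappa(\mathbf R)=\Phi(M,d,\alpha),\qquad M=N-c-2,\quad d=a-b,\quad\alpha=N+2a.\tag{15}$$
We keep these values of $M,d,\alpha$ from now on. They satisfy $d-\alpha=-M-\ell-2$.

### C. Polynomial expression

It remains to expand (15). With independent standard Gaussians $\eta,\eta_1,\eta_2$, write
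$$\mathbf S=\begin{pmatrix}u+\epsilon\eta_1&\epsilon\eta_2\\\epsilon\eta_2&u-\epsilon\eta_1\end{pmatrix},\qquad u=1+\epsilon\eta.$$
Polar coordinates give $\mathbb E[\eta_1^{2k}(\eta_1^2+\eta_2^2)^{q-k}]=2^qq!\binom{2k}k4^{-k}$. By the binomial series,
$$\mathbb E_{\eta_1,\eta_2}\big[\mathbf S_{11}^d(\det\mathbf S)^{-\alpha/2}\big]=\sum_{q\ge0}\mu_q\,\epsilon^{2q}u^{d-\alpha-2q},\qquad\mu_q=\sum_{k=0}^q\binom qk\delta_k\Pi_{q-k}.$$
Set $\mu_q=0$ for $q<0$. Replacing $\alpha$ by $\alpha-2$ changes $\Pi_s$ into $\Pi_s-2s\Pi_{s-1}$, and hence $\mu_q$ into $\mu_q-2q\mu_{q-1}$.

For the two remaining variables, write $\zeta=u-\epsilon(\eta-\mathrm i\xi)$ and use the Hermite identity $\mathbb E[(\eta-\mathrm i\xi)^pf(\eta)]=\mathbb Ef^{(p)}(\eta)$. For any $M'$ and any integer $L\ge1$, this gives
$$\mathbb E\big[\zeta^{M'}u^{-M'-L}\big]=\sum_{p,h\ge0}\binom{M'}p\frac{(L+2p+2h-1)!}{2^h\,h!\,(L+p-1)!}\,\epsilon^{2p+2h}.$$
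Apply this to the three terms of $\Phi$, with $M'=M,M-1,M-2$ and $L=\ell+2q$. With $n=\ell+2j-1$, we find
$$\widetilde\Theta_j=\sum_{p+q+h=j}\frac{n^{\underline{2h}}}{2^hh!}\binom{n-2h}p\Big[M^{\underline p}(\mu_q-2q\mu_{q-1})-2M^{\underline{p+1}}\mu_{q-1}+M^{\underline{p+2}}\mu_{q-2}\Big].$$

Fix $h$, and put $D_p=M^{\underline p}\mu_q-M^{\underline{p+1}}\mu_{q-1}$ with $q=j-h-p$. The bracket equals $D_p-D_{p+1}-2qM^{\underline p}\mu_{q-1}$, and $D_{j-h+1}=0$. We sum by parts in $p$, using
$$\binom{n-2h}p-\binom{n-2h}{p-1}=\frac{\ell+2q}{\ell+2q+p}\binom{n-2h}p,$$
and obtain
$$\widetilde\Theta_j=\sum_{p+q+h=j}\frac{n!}{2^hh!\,(\ell+2q+p)!}\binom Mp\Big[(\ell+2q)\big(\mu_q-(M+2q)\mu_{q-1}\big)+p\ell\,\mu_{q-1}\Big].$$
For $q=0$ the new bracket is $\ell$. For $q\ge1$, Pascal's rule and $\Pi_{s+1}=(\alpha+2s)\Pi_s$ give
$$\mu_q-(M+2q)\mu_{q-1}=\sum_k\binom{q-1}k\Pi_{q-1-k}\big[(2a+c-2k)\delta_k+\delta_{k+1}\big].$$
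The bracket is therefore $g_{p,q}$, and $\widetilde\Theta_j=\Theta_j$. This proves Result 1. ∎

Since $\delta_k=0$ for $2k>a-b$, all terms of (3) are non-negative. Also $M\ge0$ whenever $N\ge2$ and $[N]_\kappa\ne0$. This gives the non-negativity announced after (5).

### D. An example and the first correction

For $\ell=3$, the partitions $(3)$, $(2,1)$, $(1,1,1)$ have weights $\frac8{15},\frac3{10},\frac16$. Their polynomials $\Theta_2$ are $9N^2+57N+114$, $9N^2+27N+39$ and $9N^2+3N+15$. Adding the term $\ell=1$,
$$\mathcal O_6^2(\rho;N)=\rho^4\Big(5+\frac{27}N+\frac{74}{N^2}+\frac{93}{N^3}+\frac{41}{N^4}\Big)+\rho^2\Big(9+\frac{66}N+\frac{300}{N^2}+\frac{597}{N^3}+\frac{468}{N^4}\Big).$$
The limit $5\rho^4+9\rho^2$ is an example of [1]. At $\rho=1$ the coefficients add up to $14,93,374,690,509$, which is the eighth GOE moment.

To compare (5) with (1) in general, set
$$\beta_j(\kappa)=\frac{\Theta_j(\kappa)}{N^jB_j(\ell)},\qquad\Gamma_\ell=\sum_{\kappa\in\mathcal H_\ell}w_\kappa\frac{[N]_\kappa}{N^\ell}\beta_j(\kappa)\beta_{j'}(\kappa),$$
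so that
$$\mathcal O_n^m(\rho;N)=\sum_\ell\rho^{j+j'}B_j(\ell)B_{j'}(\ell)\,\Gamma_\ell.\tag{16}$$

For $q\ge1$, $g_{p,q}$ has degree $q-1$ in $N$. Only the term $p=j$ of (4) thus reaches order $N^j$, with coefficient $B_j(\ell)$. At order $N^{j-1}$, there are two contributions:

- the terms $(p,q,h)=(j,0,0)$ and $(j-1,0,1)$ give $\ell\binom n{j-1}\big(\frac{\ell-3}2-c\big)$;
- the terms with $h=0$, $q\ge1$ give $(2a+c+\delta_1)\binom n{j-1}+\ell\sum_{p<j-1}\binom np$.

Since $\mathrm{ct}(\kappa)=a^2+b^2-\frac{c^2}2-a-2b-\frac{3c}2$, their sum is $\mathrm{ct}(\kappa)\binom n{j-1}+\ell\sum_{p<j}\binom np$. Using $\ell\binom n{j-1}=jB_j(\ell)$ and (8), we find for fixed $n,m$
$$\Gamma_\ell=1+\frac1N\left[\frac{(\ell-1)(n+m+2)}4+\frac\ell{B_j(\ell)}\sum_{p<j}\binom np+\frac\ell{B_{j'}(\ell)}\sum_{p<j'}\binom mp\right]+O(N^{-2}).\tag{17}$$
This recovers (1) together with its first correction.

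Finally, every Wick diagram contributes a power of $\rho$ times a power of $N$, with coefficient $+1$. Hence *$\Gamma_\ell$ is a polynomial in $1/N$ with non-negative coefficients.*

## IV. Asymptotics of $\mathcal O_n^m(\rho;N)$ when $n,m$ grow with $N$

We prove Result 2. By symmetry we assume $n\ge m$, and we discard the trivial case $n=0$. The letter $K$ denotes absolute positive constants.

The terms of (1) all have the same sign. By (16), the ratio in Result 2 is therefore the mean of $\Gamma_\ell$ under the probability law proportional to
$$u_\ell=|\rho|^{j+j'}B_j(\ell)B_{j'}(\ell).$$
Put $E_\kappa=(a^2+b^2-c^2/2)/\ell^2\in[-\frac12,1]$. We need two facts, proved in the appendices.

**(A)** As $\ell\to\infty$, the law of $E_\kappa$ under $w_\kappa$ converges to the probability law with moment generating function $\mathcal F$. This law has mean $\frac12$, so $\mathcal F(z)\ge e^{z/2}$.

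**(B)** Suppose that $n=o(N^{2/3})$, and put $t=n\ell/N$. For large $N$ one has $0\le\beta_j(\kappa)\le Ke^{Kt}$. Uniformly in $\kappa$ and for bounded $t$, one has $\beta_j(\kappa)=e^{j\ell E_\kappa/N}+o(1)$.

### A. Concentration of $\ell$

If $\rho=0$ or $m=0$, only $\ell=\omega+1$ has positive weight. Otherwise, let $\phi(x)=\frac{(n-x)(m-x)}{(n+x)(m+x)}$. Then $\phi(\omega)=\rho^2$, and $(\log\phi)'\le-2/n$ on $[0,m)$. We have
$$\frac{u_{\ell+2}}{u_\ell}=\Big(1+\frac2\ell\Big)^2\frac1{\rho^2}\,\frac{(n+1-\ell)(m+1-\ell)}{(n+3+\ell)(m+3+\ell)}.$$
The last fraction is at most $\phi(\ell-1)$, and it is at least $\phi(\ell+3)$ when $\ell+3\le m$. Consequently,
$$\frac{u_{\ell+2}}{u_\ell}\le e^{-(\ell-1-\omega)/n}\quad(\ell\ge\omega+1+2\sqrt n),\qquad\frac{u_\ell}{u_{\ell+2}}\le e^{-(\omega-3-\ell)/n}\quad(\ell\le\omega-3).$$
Iterating these bounds $r$ times and summing over $\ell$ gives, uniformly in $\rho$,
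$$\mathbb P\big(|\ell-\omega|\ge3+2\sqrt n+2r\big)\le2e^{-r(r-1)/n}.\tag{18}$$

### B. The crossover

Assume that $n=o(N^{2/3})$ and $z_N\to z<\infty$. By (18), $(n+m)\ell/(2N)\to z$ in probability, and each exponential moment of $t$ stays bounded. Moreover,
$$\frac{[N]_\kappa}{N^\ell}=\exp\Big(\frac{\ell^2E_\kappa}N+O\Big(\frac\ell N+\frac{\ell^3}{N^2}\Big)\Big).$$
Apply (B) to both $n$ and $m$, and note that $\ell+j+j'=(n+m+2)/2$. We get $\Gamma_\ell\le Ke^{Kt}$ and, for bounded $t$,
$$\Gamma_\ell=\sum_\kappa w_\kappa\exp\Big(\frac{(n+m+2)\,\ell}{2N}E_\kappa\Big)+o(1).$$
If $z=0$, this tends to $1=\mathcal F(0)$ in probability. If $z>0$, then $\ell\to\infty$, and (A) gives $\Gamma_\ell\to\mathcal F(z)$ in probability. The bound $\Gamma_\ell\le Ke^{Kt}$ provides uniform integrability, so the mean converges too.

If $z_N\to\infty$, fix $z'>0$ and increase $N$, keeping $n,m,\rho$, so that the new parameter tends to $z'$. This can only decrease each $\Gamma_\ell$. The lower limit of the original ratio is thus at least $\mathcal F(z')\ge e^{z'/2}$, for every $z'$. This proves (ii).

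### C. Range of validity of the planar formula

The conditions in (i) are sufficient by (ii). For necessity, the non-negativity of the coefficients of $\Gamma_\ell$ shows that $N(\Gamma_\ell-1)$ is at least the bracket in (17). For large $n$, this bracket is at least $n^{3/2}/K$, whatever $\ell$:

- If $\ell\ge\sqrt n$, its first term suffices.
- If $\ell<\sqrt n$, its second term suffices. Indeed $\ell/B_j(\ell)\ge n/\big(2\binom nj\big)$, and $\binom np\ge\binom nj/K$ for $j-\sqrt n\le p<j$.

So the ratio can tend to $1$ only if $n=o(N^{2/3})$. Applying (ii) along subsequences, together with $\mathcal F(z)\ge e^{z/2}$, then forces $z_N\to0$. ∎

## V. Some more general moments

Formula (12) does not involve $\sigma$, so it applies to other pairs of matrices. Write $\mathcal A_\ell=B_j(\ell)B_{j'}(\ell)\Gamma_\ell$.

### A. The stationary GOE process

Let $\mathbf W(s)$ be the stationary Ornstein–Uhlenbeck process with the law of $\mathbf G/\sqrt N$ at each time and correlation $e^{-|s|}$. Its eigenvalues perform Dyson's Brownian motion with $\beta=1$. Taking $\rho=1$ and $\sigma=e^{-|s|}$ in (10)–(12) gives, for all $N\ge1$ and $n,m\ge0$,
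$$\frac1N\mathbb E\,\mathrm{Tr}\big(\mathbf W(0)^n\mathbf W(s)^m\big)=\sum_\ell e^{-(\ell-1)|s|}\mathcal A_\ell,$$
$$\mathrm{Cov}\big(\mathrm{Tr}\,\mathbf W(0)^{n+1},\mathrm{Tr}\,\mathbf W(s)^{m+1}\big)=2(n+1)(m+1)\sum_\ell\frac{e^{-\ell|s|}}\ell\,\mathcal A_\ell.$$

### B. Gluings of two polygons

Glue in pairs the labeled sides of an $(n+1)$-gon and an $(m+1)$-gon, allowing both directions for each pair. These gluings are the Wick diagrams of $\mathbb E[\mathrm{Tr}\,\mathbf U^{n+1}\,\mathrm{Tr}\,\mathbf V^{m+1}]$. At $\rho=1$, each vertex contributes $N$ and each pair joining the two polygons contributes $\sigma$. By (10) and (12), for admissible $\ell$,
$$\sum_{\text{gluings with }\ell\text{ joining pairs}}N^{\#\text{vertices}}=\frac{2(n+1)(m+1)}\ell\sum_{\kappa\in\mathcal H_\ell}w_\kappa[N]_\kappa\Theta_j(\kappa)\Theta_{j'}(\kappa).$$
This is the analogue, for all surfaces, of the orientable formula of [9].

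## VI. Conclusion and extension

Formula (5) makes the ballot-number formula of [1] exact at every size. Its positivity allowed us to determine, uniformly in $\rho$, when the planar formula can be used.

Three problems are not treated here. The first is the limit of the ratio when $n+m$ is of order $N^{2/3}$. The second is the case of words with more than two blocks, to which (11) does not apply. The third is the elliptic ensemble with real entries.

## Appendix A: The weights $w_\kappa$ and their limit

For $\kappa=(\ell)$, one has $\theta_\kappa=(2\ell-2)!!$ and $H_\kappa=(2\ell)!$. For $b\ge1$, reading contents and hook lengths row by row gives
$$|\theta_\kappa|=(2a-2)!!\,(2b-3)!!\,(c+1)!,$$
$$H_\kappa=\frac{(2a-1)!\,(2b-2)!\,c!\,(c+1)!}{2a-2b+1}\,(2a+c)(2a+c+1)(2b+c-1)(2b+c).$$
In both cases $2\ell\theta_\kappa^2/H_\kappa=w_\kappa$.

We turn to (A). The same continuum limit occurs in the small-momentum structure factor of the Calogero–Sutherland model [17]. If $(a,b,c)/\ell\to(x,y,\gamma)$ with $x>y>0$ and $\gamma=1-x-y>0$, Wallis' formula gives
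$$\ell^2w_\kappa\longrightarrow\frac{2\gamma(x-y)}{\sqrt{xy}\,(2x+\gamma)^2(2y+\gamma)^2}.$$
Use the variables $v=\frac12\big(1-(x-y)^2\big)$ and $E=x^2+y^2-\gamma^2/2=x+y-v$. With $P=4xy=(E+v)^2+2v-1$, the limiting measure becomes
$$\frac{1-E-v}{2v^2\sqrt P}\,dv\,dE=\frac1{2(1+E)}\,\frac\partial{\partial v}\Big(\frac{\sqrt P}v\Big)\,dv\,dE.$$
For $E\in(-\frac12,1)$, the variable $v$ runs from a positive zero of $P$ to $\min(\frac12,1-E)$. Integrating over $v$ gives the density in (6).

Its two pieces have masses $1-\frac12\log3$ and $\frac12\log3$. No mass is lost, so Scheffé's lemma yields convergence in law. The mean of $1+E$ is $\frac12+1$, which completes the proof of (A).

## Appendix B: Detailed computation for the asymptotic behavior of $\beta_j(\kappa)$

We prove (B). Since $\beta_0=1$, assume $j\ge1$. Put
$$J=\ell+j\le n,\qquad\vartheta=\frac jJ,\qquad x=\frac{jJ}{2N},\qquad y=\frac{d^2}{2N},\qquad Q=\min\Big(\frac n\ell,\sqrt n\Big)\ge1.$$
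Then $Qy\le t/2$ and $Qn/N\le n^{3/2}/N\to0$. With $p=j-q-h$, formula (4) reads
$$\beta_j=\sum_{q+h\le j}v_{q,h}\frac{g_{p,q}}{\ell N^q},\qquad v_{q,h}=\frac{x^h\vartheta^q}{h!}\cdot\frac{j^{\underline{q+h}}}{j^{q+h}}\cdot\frac{J!\,J^{q-h}}{(J+q-h)!}\cdot\frac{M^{\underline p}}{N^p}.$$

**1. A bound on $v_{q,h}$.** The last three factors are at most $e^{-q(q-1)/(2n)}$, $1$ and $e^{-j(j-1)/(2N)+(q+h)n/N}$, respectively. Let $x'=xe^{n/N}=x+O(n^3/N^2)$. We also have
$$x-\frac{j(j-1)}{2N}\le t,\qquad e^{qn/N-q(q-1)/(2n)}\le Ke^{-q^2/(4n)},\qquad\vartheta\le e^{-\ell/n}.$$
Together these give
$$0\le v_{q,h}\le Ke^t\ \frac{e^{-x'}x'^{\,h}}{h!}\ \min\big(\vartheta^q,e^{-q/Q}\big).\tag{B1}$$

**2. Approximation of $g_{p,q}$.** Define $\gamma_0=1$ and $\gamma_q=\sum_k\binom{q-1}k\frac{y^{k+1}}{(k+1)!}$ for $q\ge1$. Then
$$\sum_{q\ge0}\gamma_q\vartheta^q=e^{y\vartheta/(1-\vartheta)}=e^{yj/\ell}\le e^t.\tag{B2}$$
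In (3) we use the following estimates:

- $1\le\Pi_s/N^s\le e^{2qn/N}$ for $s<q$;
- $0\le\delta_k/N^k\le y^k/k!$;
- $0\le p\ell+(\ell+2q)(2a+c-2k)\le3n\ell$ whenever $\delta_k\ne0$;
- $0\le\frac{y^{k+1}}{(k+1)!}-\frac{\delta_{k+1}}{N^{k+1}}\le\frac dN\frac{(2y)^k}{k!}$, which follows from $d^s-d^{\underline s}\le\binom s2d^{s-1}$.

With $y\le\ell^2/(2N)$, they give, for $q\ge1$,
$$\Big|\frac{g_{p,q}}{\ell N^q}-\gamma_q\Big|\le K(1+t)\,\frac{n+q\ell}N\,e^{2qn/N}\sum_k\binom{q-1}k\frac{(2y)^k}{k!}.$$
The last sum is at most $\sum_k(2qy)^k/k!^2\le e^{q/(4Q)+8Qy}\le e^{q/(4Q)+4t}$. For large $N$, the error is therefore at most $Ke^{5t}\frac nN(1+q/Q)\,e^{q/(2Q)}$. Summing against (B1),
$$\beta_j=\sum_{q+h\le j}v_{q,h}\gamma_q+O\big(e^{6t}n^{3/2}/N\big).\tag{B3}$$
By (B1) and (B2), this proves $\beta_j\le Ke^{Kt}$.

**3. The limit for bounded $t$.** It suffices to consider sequences along which $j\ell/N$ converges. We compare the sum in (B3) with
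$$e^{-j^2/(2N)-jc/N}\sum_{q,h\ge0}\frac{x^h\vartheta^q}{h!}\gamma_q=\exp\Big[\frac j{N\ell}\Big(\frac{\ell^2}2-c\ell+\frac{d^2}2\Big)\Big]=e^{j\ell E_\kappa/N}.\tag{B4}$$
Fix a large $R$. By (B1), (B2) and Markov's inequality, the terms with $h>Rx'$ contribute $O(1/R)$ to both sums. We truncate in $q$ as follows.

- If $j\ell/N\to0$, the terms with $q\ge1$ contribute $O(e^{yj/\ell}-1)=o(1)$ to both sums. We keep only $q=0$.
- Otherwise, $j$ is of order $n$ and $Q=n/\ell=o(\sqrt n)$. Since $\gamma_q\le(t/Q)\,e^{q/(4Q)+4t}$ for $q\ge1$, the terms with $q>RQ$ contribute $O(e^{-R/2})$ to both sums. We keep $q\le RQ$.

As $x^2/j\le n^3/N^2\to0$, all retained terms satisfy $(q+h)^2=o(j)$. For them, the second and third factors of $v_{q,h}$ tend to $1$ uniformly, and
$$\log\frac{M^{\underline p}}{N^p}=-\frac{j^2}{2N}-\frac{jc}N+O\Big(\frac{n^{3/2}}N\Big).$$
The retained terms of (B3) and (B4) thus agree up to a factor $1+o(1)$. Letting $N\to\infty$ and then $R\to\infty$ proves (B). ∎
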